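\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{\alpha_{\max}}

\title{A Short Proof of Geometric Convergence for Distributed Optimization with Uncoordinated Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nedi\'c, Olshevsky, Shi and Uribe used the small gain theorem to obtain an explicit geometric rate for the ATC-DIGing algorithm with uncoordinated step-sizes. We give a short, self-contained proof of their theorem with all of its constants. The proof follows the tracked gradient and the increments of the iterates, rather than the distance to the solution, and shows that a maximum of three norms contracts at every iteration. It also yields a rate that does not involve the number of agents and needs no bound on the ratio of the step-sizes.
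\end{abstract}

\section{Introduction}

In estimation, learning and control over networks, the data that define a task are often spread among agents who can communicate only with their neighbors. A standard model is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^p}\ f(x)=\frac1n\sum_{i=1}^n f^i(x),
\end{equation}
in which only agent $i$ has access to $f^i:\mathbb{R}^p\to\mathbb{R}$.

Gradient tracking methods \cite{Xu2015,NEXT,DIGing,QuLi} solve \eqref{eq:problem} by moving each agent along a running estimate of the average gradient. The Adapt-Then-Combine version, called Aug-DGM or ATC-DIGing, was introduced in \cite{Xu2015} and lets each agent use its own step-size. Nedi\'c, Olshevsky, Shi and Uribe \cite{NOSU} proved an explicit geometric rate for it. They close a cycle of bounds between exponentially weighted sequence norms with the small gain theorem. The hardest bound comes from a separate analysis of inexact gradient descent in the manner of \cite{Devolder}.

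A shorter route to geometric convergence is due to Qu and Li \cite{QuLi}. It bounds the optimality gap and two consensus errors by a linear system of inequalities, and then estimates a spectral radius. This route was extended to uncoordinated step-sizes, for related algorithms on directed graphs, in \cite{FROST,ABm,PushPull}. Those papers already allow some step-sizes to be zero. For a common step-size, sharper estimates appear in \cite{Koloskova}, and a one-step Lyapunov analysis over time-varying networks appears in \cite{Alghunaim}. Tian, Chai and Xu \cite{Tian} find the optimal worst-case rate for a common step-size, symmetric weights and individually strongly convex functions. We know of no proof of the explicit statement of \cite{NOSU} other than the original one.

We prove that statement from one convexity inequality and three applications of the triangle inequality. The main point is that the mean tracked gradient contracts as long as the agents move approximately along it, and a relative error of order one over the square root of the condition number is small enough. The minimizer enters only at the end, to identify the limit.

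Several ingredients come from earlier work. The closest viewpoint is that of \cite{Tian}, where the tracker and the consensus error form a feedback system driven by increments, and the mean iterate is recovered afterwards. That system is analyzed there in the frequency domain; see also \cite{Wang} for quadratics. Controlling three quantities at once follows \cite{QuLi}, and our weighted maximum is a form of the positive-vector test used in \cite{ABm}, where increments also serve as a state. The use of an averaged step-size appears in \cite{FROST,ABm,PushPull}, and subtracting consecutive updates is familiar from EXTRA \cite{EXTRA}. Our contribution is the choice of the three quantities together with Lemma~\ref{lem:step}, which lets the induction close directly.

Section~\ref{sec:result} states the theorem of \cite{NOSU} and a stronger form of it. Section~\ref{sec:proof} derives both from two lemmas, whose short proofs are in the appendices. Section~\ref{sec:discussion} compares the argument with earlier ones, and Section~\ref{sec:conclusions} concludes.

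\textbf{\textit{Notation.}} Bold letters are $n\times p$ matrices, and $(x^i)'$ is row $i$ of $\vx$. A matrix with equal rows is called \emph{consensual}. Norms and inner products are Euclidean for vectors and Frobenius for matrices. With $\one$ the all-ones vector, $J=\frac1n\one\one'$ is the orthogonal projection onto consensual matrices, and $\check\vx=(I-J)\vx$ is the consensus violation of $\vx$. We set $F(\vx)=\sum_i f^i(x^i)$, so that $\nabla F(\vx)$ has rows $\nabla f^i(x^i)'$.

\section{Assumptions, Algorithm and Main Result}\label{sec:result}

We work in the setting of \cite{NOSU}. The agents mix their values through a fixed weight matrix $W$, whose positive entries correspond to the links of a connected undirected graph.

\begin{assumption}[\textbf{Mixing}]\label{as:mix}
The matrix $W$ is doubly stochastic, and $\delta\in[0,1)$ satisfies
\begin{equation}\label{eq:mix}
\|(I-J)W\vu\|\le\delta\|\check\vu\|\qquad\text{for all }\vu.
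\end{equation}
\end{assumption}

Relation \eqref{eq:mix} is what defines the parameter $\delta$ in the theorem of \cite{NOSU}.\footnote{Such a $\delta$ exists whenever the graph is connected and $W$ has a positive diagonal. Indeed, for a unit vector $u\perp\one$, Jensen's inequality gives $\|Wu\|\le1$. Equality would make $u$ constant on every closed neighborhood, hence constant, which is impossible. Compactness then gives $\delta<1$.} Double stochasticity also gives $JW=WJ=J$ and $\|W\vu\|\le\|\vu\|$.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $f^i$ is differentiable, and $\nabla f^i$ is $L^i$-Lipschitz with $L^i>0$.
\end{assumption}

\begin{assumption}[\textbf{Strong convexity}]\label{as:convex}
There are constants $\mu^i\ge0$, not all zero, such that for all $i$ and all $x,y\in\mathbb{R}^p$,
\[
f^i(x)\ge f^i(y)+\langle\nabla f^i(y),x-y\rangle+\tfrac{\mu^i}{2}\|x-y\|^2.
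\]
\end{assumption}

Write $L=\max_iL^i$, $\bar L=\frac1n\sum_iL^i$, $\bar\mu=\frac1n\sum_i\mu^i$ and $\bar\kappa=L/\bar\mu$. Then $0<\bar\mu\le\bar L\le L$, so $\bar\kappa\ge1$. The function $f$ is strongly convex and has a unique minimizer $x^*$. Put $\vx^*=\one(x^*)'$.

Let $D=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ collect the step-sizes, with maximum $\amax$, minimum $\alpha_{\min}$ and mean $\bar\alpha$. From any $\vx_0$ and from $\vy_0=\nabla F(\vx_0)$, ATC-DIGing computes
\begin{subequations}\label{eq:alg}
\begin{align}
\vx_{k+1}&=W(\vx_k-D\vy_k),\label{eq:x}\\
\vy_{k+1}&=W\big(\vy_k+\nabla F(\vx_{k+1})-\nabla F(\vx_k)\big).\label{eq:y}
\end{align}
\end{subequations}
The result to be proved is Theorem 2 of \cite{NOSU}.

\begin{theorem}[\textbf{The rate of Nedi\'c, Olshevsky, Shi and Uribe}]\label{thm:original}
Under Assumptions \ref{as:mix}--\ref{as:convex}, let the step-sizes be positive, put $\kappa_D=\amax/\alpha_{\min}$, and suppose that
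\begin{equation}\label{eq:range}
10L\delta\sqrt{n\bar\kappa}\,\amax<(1-\delta)\big(1-\delta-4\sqrt3\,\bar\kappa(1-\kappa_D^{-1})\big),
\qquad \amax<\frac1{2\bar L}.
\end{equation}
Then the number
\begin{align*}
\lambda=\max\bigg\{&\delta+2\sqrt3\,\bar\kappa(1-\kappa_D^{-1})
+\sqrt{12\bar\kappa^2(1-\kappa_D^{-1})^2+10L\delta\sqrt{n\bar\kappa}\,\amax},\
\sqrt{1-\frac{\amax\bar\mu}{3}}\bigg\}
\end{align*}
lies in $(0,1)$, and there is a constant $C$ such that $\|\vx_k-\vx^*\|\le C\lambda^k$ for all $k\ge0$.
\end{theorem}

We have cleared the denominator in the first condition so that $\delta=0$ is covered. The statement in \cite{NOSU} has a further smallness hypothesis on $\kappa_D$, which we do not need. It is easiest to prove the following stronger form.

\begin{theorem}[\textbf{Rate for arbitrary heterogeneity}]\label{thm:main}
Under Assumptions \ref{as:mix}--\ref{as:convex}, let the step-sizes be nonnegative with $0<\bar\alpha\le1/\bar L$, and suppose that
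\begin{equation}\label{eq:rho}
\rho\triangleq\max\bigg\{\delta+\sqrt{10L\delta\sqrt{\bar\kappa}\,\amax},\ \sqrt{1-\frac{\bar\alpha\bar\mu}{2}}\bigg\}<1.
\end{equation}
Then there is a constant $C$ such that $\|\vx_k-\vx^*\|\le C\rho^k$ for all $k\ge0$.
\end{theorem}

\section{A One-Step Contraction for Linear Rates}\label{sec:proof}

Define
\[
\vd_k=\vx_{k+1}-\vx_k,\qquad \vv_k=-\bar\alpha J\vy_k .
\]
Here $\vd_k$ is the step that the agents actually take. The matrix $\vv_k$ is an ideal common step, formed from the mean step-size and the mean tracker. The first lemma bounds the difference between the two by consensus violations, and shows how mixing reduces those violations.

\begin{lemma}[\textbf{Network relations}]\label{lem:net}
Under Assumptions \ref{as:mix} and \ref{as:smooth}, with nonnegative step-sizes, for every $k\ge0$,
\begin{subequations}
\begin{align}
\|\vd_k-\vv_k\|&\le\|\check\vd_k\|+\amax\|\check\vy_k\|,\label{eq:n1}\\
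\|\check\vy_{k+1}\|&\le\delta\|\check\vy_k\|+\delta L\|\vd_k\|,\label{eq:n2}\\
\|\check\vd_{k+1}\|&\le\delta\|\check\vd_k\|+\delta\amax\big(2\|\check\vy_k\|+L\|\vd_k\|\big).\label{eq:n3}
\end{align}
\end{subequations}
\end{lemma}

It remains to control $\vv_{k+1}$. This is the only estimate that uses convexity.

\subsection{An Inexact Step on a Sum of Convex Functions}

Multiplying \eqref{eq:y} by $-\bar\alpha J$ gives
\begin{equation}\label{eq:v}
\vv_{k+1}=\vv_k-\bar\alpha J\big(\nabla F(\vx_k+\vd_k)-\nabla F(\vx_k)\big).
\end{equation}
The next lemma applies to any update of this form. The rows of $\vx$ need not be close to one another.

\begin{lemma}[\textbf{One inexact step}]\label{lem:step}
Under Assumptions \ref{as:smooth} and \ref{as:convex}, let $0<\theta\le1/\bar L$. Let $\vx$ and $\vd$ be arbitrary, let $\vv$ be consensual, and put $\vw=\vv-\theta J\big(\nabla F(\vx+\vd)-\nabla F(\vx)\big)$. Then
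\[
\|\vw\|^2\le(1-\theta\bar\mu)\|\vv\|^2+\theta L\|\vd-\vv\|^2 .
\]
\end{lemma}

The proof uses the four-point identity for Bregman distances, which is the difference of two instances of the three-point identity of Chen and Teboulle \cite{ChenTeboulle}. For a single function, the decrease of the gradient norm under relative errors is studied in \cite{deKlerk}.

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $s=\rho-\delta$ and $\eta=1/(5\sqrt{\bar\kappa})\le1/5$. We have $0<s<1$, where positivity comes from the first entry of \eqref{eq:rho} if $\delta>0$ and from the second if $\delta=0$. The first entry also gives $2\delta\amax L\le\eta s^2$. We claim that
\[
V_k=\max\bigg\{\|\vv_k\|,\ \frac{\amax\|\check\vy_k\|}{s\eta},\ \frac{\|\check\vd_k\|}{2\eta}\bigg\}
\qquad\text{satisfies}\qquad V_{k+1}\le\rho V_k .
\]
Starting from \eqref{eq:n1}, we get in turn
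\[
\|\vd_k-\vv_k\|\le3\eta V_k,\qquad
\|\vd_k\|\le2V_k,\qquad
\delta\amax L\|\vd_k\|\le\eta s^2V_k .
\]
Insert these bounds into Lemma~\ref{lem:step} applied to \eqref{eq:v}, into \eqref{eq:n2}, and into \eqref{eq:n3}:
\begin{align*}
\|\vv_{k+1}\|^2&\le\big(1-\bar\alpha\bar\mu+\tfrac{9}{25}\bar\alpha\bar\mu\big)V_k^2\le(\rho V_k)^2,\\
\amax\|\check\vy_{k+1}\|&\le(\delta s+s^2)\,\eta V_k=s\eta\cdot\rho V_k,\\
\|\check\vd_{k+1}\|&\le(2\delta+2\delta s+s^2)\,\eta V_k\le2\eta\cdot\rho V_k .
\end{align*}
The first line uses $\bar\alpha\bar\mu\le1$ and $L\eta^2=\bar\mu/25$. The last uses $2\delta+s\le2$. This proves the claim.

Hence $\|\vd_k\|\le2V_0\rho^k$, so $\vx_k$ has a limit $\vx_\infty$, and
\[
\|\vx_k-\vx_\infty\|\le\frac{2V_0}{1-\rho}\,\rho^k .
\]
Also $\vy_k=\check\vy_k-\vv_k/\bar\alpha\to0$. Passing to the limit in \eqref{eq:x} gives $\vx_\infty=W\vx_\infty$, so $\vx_\infty$ is consensual by \eqref{eq:mix}. Finally, \eqref{eq:y} and the choice of $\vy_0$ give $J\vy_k=J\nabla F(\vx_k)$ for all $k$, so $J\nabla F(\vx_\infty)=0$. Thus $\nabla f$ vanishes at the common row of $\vx_\infty$, and $\vx_\infty=\vx^*$.
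\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
Put $t=2\sqrt3\,\bar\kappa(1-\kappa_D^{-1})\ge0$ and $A=10L\delta\sqrt{n\bar\kappa}\,\amax\ge0$, so that the first entry of $\lambda$ is $\delta+t+\sqrt{t^2+A}$. Condition \eqref{eq:range} gives $2t<1-\delta$ and $t^2+A<(1-\delta-t)^2$. Therefore $\lambda<1$.

Since $\bar\kappa\ge1$, the bound $2t<1$ also gives $1-\kappa_D^{-1}<1/3$. Hence $\frac23\amax\le\alpha_{\min}\le\bar\alpha<1/\bar L$. Each entry of $\rho$ is now at most the corresponding entry of $\lambda$. So $0<\rho\le\lambda<1$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion}\label{sec:discussion}

Compared with \cite{NOSU}, the proof needs neither sequence norms nor the small gain theorem. The analysis of inexact gradient descent there involves three tuning parameters, a case distinction and an unrolled recursion. All of it is replaced by the one-step inequality of Lemma~\ref{lem:step}. Compared with \cite{QuLi,FROST,ABm,PushPull}, there is no recursion for the optimality gap, no bound on the tracker in terms of that gap, and no spectral radius to estimate.

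Two choices account for the strength of the result. First, Lemma~\ref{lem:step} is quadratic in the error, so it tolerates a relative error of order $\bar\kappa^{-1/2}$. A plain Lipschitz bound on the error would tolerate only order $\bar\kappa^{-1}$, which would not cover the range \eqref{eq:range} when $\bar\kappa$ is much larger than $n$. Second, we measure $\check\vd_k$ instead of $\check\vx_k$. Unequal step-sizes separate the iterates through the term $D\vy_k$, but they separate the increments only through $D(\vy_{k+1}-\vy_k)$. This is why $\kappa_D$ does not appear in Theorem~\ref{thm:main}.

Condition \eqref{eq:range} forces $1-\kappa_D^{-1}<(1-\delta)/(4\sqrt3\,\bar\kappa)$, while Theorem~\ref{thm:main} permits any proportions among the step-sizes. For example, scale them so that $\amax=\min\{1/\bar L,\,(1-\delta)^2/(40L\delta\sqrt{\bar\kappa})\}$. Then $\rho\le\max\{(1+\delta)/2,\,1-\bar\alpha\bar\mu/4\}$, and therefore
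\[
\frac1{1-\rho}=O\bigg(\frac1{1-\delta}+\frac{\amax}{\bar\alpha}\Big(\frac{\bar L}{\bar\mu}+\frac{\delta\bar\kappa^{3/2}}{(1-\delta)^2}\Big)\bigg).
\]
Dependence on the mean step-size is unavoidable. If $W=J$ and every $f^i(x)=\frac{\bar\mu}{2}\|x\|^2$, then $\vx_{k+1}=(1-\bar\alpha\bar\mu)\vx_k$ for $k\ge1$. We do not claim that the dependence on $\bar\kappa$ and $\delta$ is optimal, and better rates are known under the stronger hypotheses of \cite{Koloskova,Tian}.

\section{Conclusions and Future Work}\label{sec:conclusions}

The explicit rate of \cite{NOSU} for ATC-DIGing follows from a one-step contraction involving only the tracker and the increments of the iterates. The same argument removes the factor $\sqrt n$ and the restriction on step-size heterogeneity. Relation \eqref{eq:n3} comes from subtracting consecutive updates, and so requires $W$ and $D$ to be constant. It would be useful to find an equally short argument when they vary in time.

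\appendices

\section{Proof of Lemma \ref{lem:net}}

\begin{proof}
By \eqref{eq:x} and $JDJ=\bar\alpha J$, we have $J\vd_k=-JD\vy_k=\vv_k-JD\check\vy_k$. Thus $\vd_k-\vv_k=\check\vd_k-JD\check\vy_k$, which gives \eqref{eq:n1}.

Let $\vz_k=\nabla F(\vx_{k+1})-\nabla F(\vx_k)$, so that $\|\vz_k\|\le L\|\vd_k\|$. Applying \eqref{eq:mix} to $\vy_{k+1}=W(\vy_k+\vz_k)$ gives \eqref{eq:n2}.

Subtracting two consecutive instances of \eqref{eq:x} yields $\vd_{k+1}=W\big(\vd_k-D(\vy_{k+1}-\vy_k)\big)$. Now \eqref{eq:n3} follows from \eqref{eq:mix} and
\[
\|\vy_{k+1}-\vy_k\|=\|(W-I)\check\vy_k+W\vz_k\|\le2\|\check\vy_k\|+L\|\vd_k\|.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:step}}

\begin{proof}
Let $B(\va,\vb)=F(\va)-F(\vb)-\langle\nabla F(\vb),\va-\vb\rangle$. Assumption~\ref{as:convex}, and Assumption~\ref{as:smooth} integrated along a segment, give
\[
\sum_i\mu^i\|a^i-b^i\|^2\le2B(\va,\vb)\le\sum_iL^i\|a^i-b^i\|^2 .
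\]
When $\va-\vb$ is consensual, these bounds equal $\bar\mu\|\va-\vb\|^2$ and $\bar L\|\va-\vb\|^2$.

Put $\vz=\nabla F(\vx+\vd)-\nabla F(\vx)$. The function $B(\cdot,\vx)-B(\cdot,\vx+\vd)$ is affine with gradient $\vz$. Compare its values at $\va=\vx+\vv$ and $\vb=\vx+\vv-\vw$. Since $\vv$ and $\vv-\vw$ are consensual,
\begin{align*}
2\langle\vz,\vw\rangle
&=2B(\va,\vx)-2B(\va,\vx+\vd)-2B(\vb,\vx)+2B(\vb,\vx+\vd)\\
&\ge\bar\mu\|\vv\|^2-L\|\vd-\vv\|^2-\bar L\|\vv-\vw\|^2 .
\end{align*}
Because $\vv-\vw=\theta J\vz$, $J\vw=\vw$ and $\theta\bar L\le1$, we conclude that
\[
\|\vv\|^2-\|\vw\|^2=2\theta\langle\vz,\vw\rangle+\|\vv-\vw\|^2
\ge\theta\bar\mu\|\vv\|^2-\theta L\|\vd-\vv\|^2.\qedhere
\]
\end{proof}

\end{document}
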